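# Closing the Optimality Gap of Stochastic Geographical Load Balancing with Finite Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic dual methods for geographical load balancing need no statistics of prices, renewables or demand, but their guaranteed optimality gap does not vanish for batteries of fixed size. This holds in particular for the DGLB algorithm of Chen, Marques and Giannakis. The present paper removes the gap in their model, at the expense of more computation, by planning against a learned predictor. For i.i.d. or finite ergodic Markov states and batteries of any size, the scheme respects the battery limits in every slot, keeps the queues mean-rate stable, and attains the optimal causal time-average cost. Learning rates are then established for finite workload buffers, provided that the queues can be drained in every state. If costs are strongly convex and Lipschitz, and the predictor has Kullback–Leibler redundancy $R$ over $T$ slots, the regret against the best causal policy that knows the distribution is $\mathcal O(1+R+T^{1/3}R^{2/3})$. It drops to $\mathcal O(1+R)$ if, in addition, prices recurrently permit arbitrage and any backlog is charged quadratically. This gives $\mathcal O(\log T)$ regret for an unknown Markov chain on a known finite alphabet. Lower bounds show that neither $T^{1/3}R^{2/3}$ nor $\log T$ can be improved.

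**Index Terms**—Data center, energy storage, network resource allocation, stochastic programming, universal prediction, regret

## 1 Introduction

A cloud operator can lower its energy bill by moving workloads among data centers (DCs), deferring delay-tolerant workloads (DWs), and storing energy. Deferral and storage tie today's decisions to future prices and demands, whose distribution is seldom known.

Lyapunov and stochastic dual methods address this by pricing each battery and queue according to its level [2], [3]. For a network of mapping nodes (MNs) and DCs with i.i.d. or finite ergodic Markov states, [1, Theorem 1] shows that DGLB is feasible and has time-average cost at most

$$\Psi^*+\mu M\,\frac{\mathbb E[\Delta T_n^2]}{\mathbb E[\Delta T_n]},\qquad \text{provided that }\mu\ge\underline\mu. \tag{1}$$

Here $\Psi^*$ is the optimal cost, $M$ is a constant, and $\Delta T_n$ is a renewal interval of the chain. The stepsize floor $\underline\mu$ is roughly inversely proportional to the battery capacity, which must exceed the sum of the charging and discharging limits. Better tradeoffs between cost and storage or backlog are known under further conditions [4], [5], [6], [7]. Their gaps also vanish only as storage or backlog grows.

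Other works study regret. For adversarial control of a scalar leaky storage, [8] obtains the optimal order $\sqrt T$ against a class of disturbance-action policies. Trading against a hindsight benchmark is analyzed in [9], with a known price distribution and capacity proportional to the horizon. For episodic decision processes with exogenous inputs, square-root regret is minimax optimal [10]; see also [11]. Faster rates are available for linear-quadratic control [12], [13], and under other regularity conditions [14], [15]. The difficulty in the model of [1] is that batteries do not leak, have hard limits, and incur a nonsmooth cost with no curvature in the stored energy.

This paper analyzes a predictive geographical load balancing (PGLB) scheme and makes the following contributions.

C1) For the state processes of [1, Theorem 1], the gap in (1) is replaced by zero, and the capacity requirement is removed (Theorem 2). The benchmark is the causal optimum with mean-rate stable queues. DGLB itself has a strictly positive gap under strong convexity and recurrent arbitrage, unless all batteries start full (Proposition 1).

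C2) For finite buffers that can be drained in every state, regret is bounded by the redundancy of the predictor, for arbitrary state processes (Theorem 1). For Markov chains on a known finite alphabet and strongly convex Lipschitz costs, it is $\mathcal O(T^{1/3}\log^{2/3}T)$ with no dependence on mixing. With recurrent arbitrage and a quadratic charge on any backlog, it is $\mathcal O(\log T)$.

C3) Matching lower bounds of orders $T^{1/3}R^{2/3}$ and $\log T$ are established for all causal policies (Theorem 3).

Several ingredients are borrowed. Planning with an estimated model is classical [16], as is bounding regret through redundancy [17], and universal control of finite systems was studied in [18]. The combination of Hellinger distance and total variance in Lemma 2 follows [19], [20]. The new steps are the growth inequality for battery trajectories in Lemma 3, the resulting fast rates together with the rate $T^{1/3}R^{2/3}$, and the lower-bound constructions.

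*Paper Outline.* Section 2 recalls the model. Section 3 describes the scheme, and Section 4 its implementation. Guarantees and lower bounds appear in Sections 5 and 6, and Section 7 concludes. Longer proofs are in the appendices.

## 2 Modeling Preliminaries

### 2.1 Workloads, Storage and Costs

The model is that of [1] in condensed notation. The state $s_t$, which collects prices, renewables and arrivals, is observed at the start of slot $t$. The process has law $P$ and is unaffected by decisions. Write $\mathbb E_t$ for expectation given $s_0,\dots,s_t$. Policies are causal and may use independent randomization.

Eliminate the IT demands and market purchases through their balance equations. The decision is then $x_t=(v_t,u_t)$. The vector $v_t\in\mathcal X(s_t)$ collects routing, processing, incentive prices and generation. The (dis)charging amounts of the $I$ batteries form $u_t\in\mathcal U:=\prod_i[\underline u_i,\overline u_i]$, where $\underline u_i<0<\overline u_i$. The battery levels, measured from their minima, and the $K\ge0$ DW queues obey

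$$b_{t+1}=b_t+u_t\in\mathcal B:=\prod_i[0,C_i],\qquad z_{t+1}=[z_t+g(v_t;s_t)]^+, \tag{2}$$

where $C_i>0$, and $g$ (arrivals minus service) is affine in $v$. With $L_i$ denoting the net load of DC $i$, the network cost is

$$\Psi(x;s)=\Psi^0(v;s)+\sum_i\Big[G_i^{\rm e}\big(L_i(v;s)+u_i\big)+G^{\rm b}_i(u_i)\Big]. \tag{3}$$

The transaction cost is $G^{\rm e}_i(e)=\alpha_i^{\rm p}[e]^+-\alpha_i^{\rm s}[-e]^+$, with purchase and selling prices $\alpha_i^{\rm p}\ge\alpha_i^{\rm s}$ contained in $s$. The (dis)charging cost $G_i^{\rm b}$ is convex, and $\partial G_i^{\rm b}$ denotes a fixed choice of subgradient. The convexity and boundedness underlying [1] are assumed throughout.

*(as1) Each $\mathcal X(s)$ is nonempty, compact and convex, and $\Psi(\cdot;s)$ is convex and continuous. All data are measurable in $s$. The prices, $\Psi$, $g$ and $\partial G_i^{\rm b}$ are uniformly bounded.*

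### 2.2 Benchmarks

The long-term problem [1, (16)] is assumed feasible, and its value is taken to be

$$\Psi^*:=\inf\ \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[\Psi(x_t;s_t)]. \tag{4}$$

The infimum is over causal policies that satisfy (2) and are *mean-rate stable*, meaning $\mathbb E\|z_T\|=o(T)$. This yields the long-term service conditions [1, (17a), (17b)].

A finer benchmark also accounts for delay. Fix a buffer size $Z$ and a weight $\omega\ge0$, and let

$$y_t:=(b_t,z_t),\qquad \mathcal Y:=\mathcal B\times[0,Z]^K,\qquad \ell_t:=\Psi(x_t;s_t)+\omega\|z_t\|^2 .$$

A causal policy is *admissible* if it keeps $y_t\in\mathcal Y$. Its regret is

$$\mathrm{Reg}_T:=\sum_{t<T}\mathbb E[\ell_t]-\inf\sum_{t<T}\mathbb E[\ell_t'], \tag{5}$$

where the infimum is over admissible policies with the same initial state that know $P$ and $T$.

### 2.3 Additional Conditions

The following conditions are used only where stated.

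*(as2) There is $\epsilon>0$ such that every state $s$ has an action $v^\circ(s)\in\mathcal X(s)$ with $g(v^\circ(s);s)\le-\epsilon\mathbf 1$.*

*(as3) The cost $\Psi(\cdot;s)$ is $\sigma$-strongly convex and Lipschitz, uniformly in $s$.*

Condition (as2) makes finite buffers feasible, and it is vacuous without DWs. Strong convexity is also adopted in [1, Section 4.2]. No differentiability is required.

For constants $a_i$ and $\gamma,r>0$, call a slot *cheap* for DC $i$ if $\alpha_{i,t}^{\rm p}+\partial G_i^{\rm b}(2r)\le a_i-\gamma$. Call it *dear* if $\alpha^{\rm s}_{i,t}+\partial G_i^{\rm b}(-2r)\ge a_i+\gamma$. Recurrent arbitrage means the following.

*(as4) There are such constants with $[-2r,2r]^I\subseteq\mathcal U$, integers $n>\max_iC_i/r$ and $h$, and $p>0$ with this property. For all $i$ and $t$, given the states before slot $t$, with probability at least $p$ the slots $t,\dots,t+h-1$ contain $n$ consecutive cheap slots and $n$ consecutive dear slots for DC $i$.*

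For example, let each $G_i^{\rm b}$ be differentiable at zero, and let $\{s_t\}$ be a finite irreducible chain. Suppose that for each $i$ there are two states with positive self-transition probabilities, such that the purchase price in one is below the selling price in the other. Then (as4) holds. Take $a_i$ to be the midpoint of these prices plus $\partial G_i^{\rm b}(0)$, take $\gamma$ and $r$ small, and obtain $h$ and $p$ from irreducibility. The Markov price model of [1, Section 6.1] is of this kind.

## 3 Predictive Load Balancing

A *predictor* $Q$ assigns a distribution $Q_t$ to $s_t$ given the past. If $P_t$ is the true conditional distribution, the *redundancy* of $Q$ is

$$R_T:=\sum_{t<T}\mathbb E\big[\mathrm{KL}(P_t\|Q_t)\big]. \tag{6}$$

By the chain rule, this is the divergence between the two laws of $(s_0,\dots,s_{T-1})$.

Time is divided into frames of deterministic lengths $N_1,N_2,\dots$. Consider a frame of length $N$, and relabel its slots $0,\dots,N-1$. Conditioning still includes all earlier frames. Let $y^+$ be the successor of $y=(b,z)$ under (2). The predicted cost-to-go is given by $V_N\equiv0$ and

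$$V_t(y):=\min_{x\in\mathcal X(s_t)\times\mathcal U:\ y^+\in\mathcal Y}\Big\{\Psi(x;s_t)+\omega\|z\|^2+\mathbb E^Q_t\big[V_{t+1}(y^+)\big]\Big\}. \tag{7}$$

The function $V_t$ depends on the states up to slot $t$, and $\mathbb E_t^Q$ averages over $s_{t+1}\sim Q_{t+1}$.

**Algorithm 1.** PGLB

1. **Per frame**, form the functions (7).
2. **Per slot**, observe $s_t$ and apply a feasible $x_t$ that attains the minimum in (7) at $y=y_t$ to within $1/N$.
3. **Update** the batteries, the queues and the predictor.

Under (as2), the action $(v^\circ(s_t),0)$ is always feasible in (7). PGLB is therefore admissible on every sample path, however poor the predictor.

For a known alphabet of $S\ge2$ states, a suitable predictor is the following mixture, in the manner of [21]. Let $Q^{(k)}$ be uniform for the first $k$ slots. Afterwards it assigns probability $(n_{cs}+1)/(n_c+S)$ to $s$. Here $c$ is the string of the last $k$ states, $n_{cs}$ counts how often $s$ has followed $c$, and $n_c=\sum_sn_{cs}$. Mix these process laws as

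$$Q^{\rm u}:=\sum_{k\ge1}2^{-k}Q^{(k)}. \tag{8}$$

## 4 Real-Time Implementation

PGLB requires more computation than DGLB, and the frame lengths determine how much more.

*Short frames.* On a finite alphabet, take $N_m=\lceil\log_S(m+1)\rceil$. The problem in frame $m$ is then a convex program on a scenario tree with $\mathcal O(m)$ nodes, each carrying one copy of the per-slot variables. Different agents are coupled only along MN-to-DC links. Dual decomposition as in [1, Section 4] therefore exchanges multipliers only between neighbors, provided that every agent is told the label of $s_t$. These frames already give vanishing average regret (Corollary 1).

*Doubling frames.* The fast rates use $N_m=2^m$. For Markov states the predictor $Q^{(1)}$ suffices, and it depends on the past only through the current state and the transition counts. Since $V_t$ is Lipschitz (Lemma 1), a grid of mesh $\mathcal O(N^{-2})$ meets the required tolerance. The number of per-slot problems is polynomial in $T$, with a degree that grows with $S$, $I$ and $K$. When $\alpha^{\rm p}_i=\alpha_i^{\rm s}$, as in the tests of [1], the cost (3) separates and each battery has its own scalar recursion.

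## 5 Performance Guarantees

The analysis starts with a regularity property that is uniform in the frame length and the predictor.

**Lemma 1.** *Under (as1) and (as2), there are constants $\Lambda$ and $B$, independent of $N$, $Q$ and the history, such that*

$$|V_t(y)-V_t(y')|\le\Lambda\|y-y'\|\le B,\qquad\forall y,y'\in\mathcal Y .$$

*They grow at most polynomially in $Z$, $\omega$ and the bound on $|\Psi|$.*

*Proof.* See Appendix A. □

Fix a frame. Let primes refer to a policy that is optimal for this frame under $P$ and starts from the same state as PGLB. Let $R$ be the frame's contribution to (6), and define

$$\Delta_t:=V_t(y_t)-V_t(y_t'),\qquad \eta_t:=\mathbb E_t[\Delta_{t+1}]-\mathbb E_t^Q[\Delta_{t+1}],$$

$$D:=\sum_{t<N}\mathbb E[\ell_t-\ell_t']\ge0,\qquad H:=1+\sum_{t<N}\mathbb E|\eta_t|,\qquad W:=\sum_{t<N}\mathbb E\big[\mathrm{Var}_t(\Delta_{t+1})\big].$$

Thus $D$ is the regret within the frame, and $H$ measures the effect of prediction errors. The conditional variances in $W$ are taken under $P$.

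**Lemma 2.** *Under (as1) and (as2), it holds that*

$$D\le H\le1+2\sqrt{WR}+2BR, \tag{9}$$

$$W\le\min\Big\{NB^2,\ \ \Lambda^2\sum_{t<N}\mathbb E\|y_t-y_t'\|^2,\ \ 4BH+2B\sum_{t<N}\mathbb E|\ell_t-\ell'_t|\Big\}. \tag{10}$$

*Moreover, over any initial segment of the frame, the expected cost of PGLB exceeds that of any admissible policy, started anywhere in $\mathcal Y$, by at most $D+2B$.*

*Proof.* See Appendix B. □

To use the second bound in (10), a small regret must force the battery levels to be close. Strong convexity controls only their increments. The next lemma supplies the missing curvature. The midpoint of two different battery trajectories has spare capacity, which can be used for further arbitrage.

**Lemma 3.** *Under (as1), (as3) and (as4), there are $c_1,c_2>0$, independent of $N$ and of $Z\le\infty$, with the following property. For any two nonrandomized admissible policies, there is an admissible policy, started at the midpoint of their initial states and using $(v_t+v_t')/2$, whose costs satisfy*

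$$\sum_{t<N}\mathbb E[\hat\ell_t]\le\sum_{t<N}\mathbb E\Big[\frac{\ell_t+\ell_t'}2\Big]-c_1\sum_{t<N}\mathbb E\|b_t-b_t'\|^2+c_2 .$$

*Proof.* See Appendix C. □

These lemmas yield the regret bounds.

**Theorem 1.** *Assume (as1) and (as2), and let $P$ and $Q$ be arbitrary. Suppose that the first $T$ slots meet $F$ frames of total length $T'$. Then PGLB is admissible, and the following hold.*

*a) $\mathrm{Reg}_T\le c\,\big(F+R_{T'}+\sqrt{T'R_{T'}}\big)$.*

*b) Under (as3), $\mathrm{Reg}_T\le c\,\big(F+R_{T'}+T'^{1/3}R_{T'}^{2/3}\big)$.*

*c) Under (as3) and (as4), if $\omega>0$ or $K=0$, then $\mathrm{Reg}_T\le c\,(F+R_{T'})$.*

*The constant $c$ depends only on the model parameters and the constants in the conditions invoked. A single frame of length $T$ gives $F=1$ and $T'=T$. Doubling frames give $F\le\log_2(T+1)$ and $T'\le2T$ for every $T$.*

*Proof.* Work first within one frame, and let $c$ vary from line to line. By (9) and the first bound in (10), $H\le1+2B\sqrt{NR}+2BR$.

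Now assume (as3). Averaging the decisions of PGLB and the primed policy gives an admissible policy whose queues are at most $(z_t+z_t')/2$, because $[\cdot]^+$ is convex and nondecreasing. This policy cannot beat the primed one, so

$$\frac\sigma8\sum_{t<N}\mathbb E\|x_t-x_t'\|^2+\frac\omega4\sum_{t<N}\mathbb E\|z_t-z_t'\|^2\le\frac D2. \tag{11}$$

Also $|\ell_t-\ell_t'|\le c(\|x_t-x_t'\|+\omega\|z_t-z_t'\|)$. The Cauchy–Schwarz inequality and (11) give $\sum_t\mathbb E|\ell_t-\ell_t'|\le c\sqrt{ND}$. The third bound in (10) becomes $W\le c(H+\sqrt{NH})$, and (9) gives

$$H\le(1+2BR)+c\sqrt{RH}+c\sqrt R\,(NH)^{1/4}.$$

Since $H$ is finite and at most three times the largest of these terms, $H\le c(1+R+N^{1/3}R^{2/3})$.

Under the hypotheses of c), the policy of Lemma 3 cannot beat the primed policy either. Hence $c_1\sum_t\mathbb E\|b_t-b_t'\|^2\le D/2+c_2$, while (11) controls the queues. As $D\le H$ and $H\ge1$, the second bound in (10) gives $W\le cH$. Then (9) yields $H\le c(1+R)$.

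By the last part of Lemma 2, each frame contributes at most $H+2B$ to (5), even if $T$ falls inside it. Summing over frames with Hölder's inequality proves all three claims. □

**Corollary 1.** *Assume (as1), (as2) and a known finite alphabet, and use the predictor (8).*

*i) With short or doubling frames, $\mathrm{Reg}_T=o(T)$ for every stationary state process.*

*ii) With doubling frames, every time-homogeneous Markov chain has $\mathrm{Reg}_T=\mathcal O(\sqrt{T\log T})$. Under (as3), $\mathrm{Reg}_T=\mathcal O(T^{1/3}\log^{2/3}T)$. Both bounds are uniform in the transition matrix.*

*iii) If the hypotheses of Theorem 1c) also hold in ii), then $\mathrm{Reg}_T\le cS^2\log T$ for $T\ge2$.*

*Proof.* The predictions of $Q^{(k)}$ made in a context $c$ multiply to $(S-1)!\prod_sn_{cs}!/(n_c+S-1)!$. This is at least $(n_c+1)^{-(S-1)}\prod_sq_s^{n_{cs}}$ for every distribution $q$. Hence, for every order-$k$ transition kernel $q$,

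$$-\ln Q^{\rm u}(s_0,\dots,s_{T-1})\le-\sum_{t=k}^{T-1}\ln q(s_t|s_{t-k},\dots,s_{t-1})+k\ln(2S)+S^{k+1}\ln T .$$

For a Markov chain, taking $k=1$ gives $R_T\le\ln(2S)+S^2\ln T$. For a stationary process, take its order-$k$ conditional distribution as $q$. Then $\limsup_TR_T/T$ is at most the order-$k$ conditional entropy minus the entropy rate, which tends to zero with $k$. Both frame schedules have $F=o(T)$ and $T'=\mathcal O(T)$, so Theorem 1 applies. □

We now return to the setting of [1, Theorem 1], where (as2)–(as4) are not assumed. In frame $m$, of length $2^m$, run PGLB with $\omega=0$ on *virtual* queues

$$\tilde z_{t+1}=[\tilde z_t+g(v_t;s_t)-o_t]^+\in[0,m^4]^K, \tag{12}$$

which are empty at time zero. The extra decision $o_t\in[0,\bar g+1]^K$, where $\bar g$ bounds the entries of $|g|$, is charged $m\|o_t\|_1$. It is only an accounting device, and no work is dropped from the physical queues. The predictor is the empirical distribution of the earlier frames in the i.i.d. case, and their empirical transition matrix in the Markov case. It is arbitrary where there are no data.

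**Theorem 2.** *Assume (as1), and let $\{s_t\}$ be i.i.d. or a finite ergodic Markov chain, with unknown law. For any capacities $C_i>0$, the scheme just described keeps $b_t\in\mathcal B$ on every sample path, and satisfies*

$$\frac1T\sum_{t<T}\mathbb E[\Psi(x_t;s_t)]\le\Psi^*+\mathcal O\Big(\frac1{\log T}\Big),\qquad \frac{\mathbb E\|z_T\|}T=\mathcal O\Big(\frac1{\log T}\Big).$$

*In particular, it is feasible for (4), and its time-average cost converges to $\Psi^*$.*

*Proof.* See Appendix D. □

The same conclusion cannot be obtained by analyzing DGLB more carefully.

**Proposition 1.** *Assume (as1), (as3) and (as4), and suppose that some battery is not full initially. For DGLB with any $\mu\ge\underline\mu$, initialized as in [1, Theorem 1], there is a causal policy that satisfies (2), has the same queues, and has expected $T$-slot cost lower by at least $cT-\mathcal O(1)$, where $c>0$.*

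*Proof.* Consider that battery and drop its index. Let $\overline\alpha$ and $\underline\alpha$ be the extreme prices, and $\partial\overline G$ and $\partial\underline G$ the extreme marginal (dis)charging costs. DGLB minimizes $\Psi+\lambda_tu$ plus terms free of $u$. By [1, (38) and Lemma 4],

$$\lambda_t=\mu(b_t+\underline u)-\overline\alpha-\partial\overline G,\qquad \mu(C+\underline u-\overline u)\ge\overline\alpha+\partial\overline G-\underline\alpha-\partial\underline G .$$

DGLB charges only if $\underline\alpha+\partial G^{\rm b}(0)+\lambda_t\le0$, which implies

$$b_t+\overline u\le C-\big(\partial G^{\rm b}(0)-\partial\underline G\big)/\mu .$$

Condition (as3) makes $G^{\rm b}$ strictly convex. Hence $b_t\le C-d$ for all $t$ and some fixed $d>0$. Apply Lemma 3, with $Z=\infty$ and $\omega=0$, to DGLB and to a copy that takes the same decisions with this battery raised by $d$. The resulting policy saves at least $c_1d^2T-c_2$. Starting it from the true initial level costs $\mathcal O(1)$ by (13) in Appendix A. □

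**Remark 1.** Mean-rate stability does not bound the backlog. If the queue constraint of [1] is instead read as a uniform bound $Z$, then under (as2) Corollary 1 attains the optimum for that same bound.

**Remark 2.** Theorem 1 needs neither stationarity nor a finite alphabet, and the dimension of the state enters the learning term through $R_T$. If $s_t$ consists of independent local chains with $S_j$ states each, a product of local predictors has $R_T=\mathcal O(\sum_jS_j^2\log T)$. In contrast, the renewal interval in (1) can be of order $\prod_jS_j$.

## 6 Fundamental Limits

Consider one DC with no workloads and zero net load. Let $C=2$, $\mathcal U=[-2,2]$, $G^{\rm b}(u)=u^2/2$, and $\alpha^{\rm p}_t=\alpha^{\rm s}_t=3+\xi_t$ with $|\xi_t|\le3$. Conditions (as1)–(as3) hold.

**Theorem 3.** *For this system, every admissible policy that is not told the law satisfies the following.*

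*a) There is a family of i.i.d. laws on three prices, obeying (as4) with common constants, over which the worst-case regret is at least $\frac34\ln T-\mathcal O(1)$.*

*b) For integers $k\ge8$ and $n\ge1$, put $T=2kn$ and $R=64n/k^2$. There are a family of laws and one predictor with $R_T\le R$ for every member, such that the worst-case regret is at least $\frac16T^{1/3}R^{2/3}-6$.*

*Proof.* See Appendix E. □

Part a) matches the order in $T$ of Corollary 1iii), and part b) matches Theorem 1b). With $n=k^2$, the redundancy is bounded while the regret is $\Omega(T^{1/3})$. Hence (as4) cannot be dropped from Theorem 1c).

## 7 Conclusion

The gap in (1) is not an unavoidable price of finite batteries or unknown statistics. Planning against a learned predictor attains the causal optimum for the state processes considered in [1]. With drainable finite buffers and strongly convex Lipschitz costs, the regret is governed by $T^{1/3}R^{2/3}$. With recurrent arbitrage and a quadratic backlog charge, it is logarithmic for finite Markov chains. Whether these fast rates can be attained with computation polynomial in the network size remains open.

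## Appendix A: Proof of Lemma 1

By dynamic programming, $V_t(y)$ is the least expected remaining cost from $y$ under $Q$.

*Batteries.* Given a path $b_{t+1}=b_t+u_t$ in $\mathcal B$ and another initial level $\tilde b_0\in\mathcal B$, let $\tilde b_{t+1}$ be the projection of $\tilde b_t+u_t$ onto $\mathcal B$. Put $\tilde u_t=\tilde b_{t+1}-\tilde b_t$. Each $\tilde u_{i,t}$ lies between $0$ and $u_{i,t}$, so $\tilde u_t\in\mathcal U$. In slot $t$, the distance $|\tilde b_{i}-b_{i}|$ decreases by exactly $|\tilde u_{i,t}-u_{i,t}|$. Therefore

$$\sum_t\|\tilde u_t-u_t\|_1\le\|\tilde b_0-b_0\|_1. \tag{13}$$

The slopes of $\Psi$ in $u$ are uniformly bounded, so $V_t$ is uniformly Lipschitz in $b$.

*Queues.* By (as2), definition (7) extends to $z\in[0,Z+\epsilon]^K$. Let $\rho$ bound the range of the per-slot cost on this larger set. The function $V_t$ is nondecreasing in $z$, since the same decisions remain feasible from a smaller backlog. It is convex, since a mixture of policies has queues no larger than the mixture of their queues.

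Starting from $(b,z)$, copy the optimal policy from $(b,0)$, but use $v^\circ$ during the first $\lceil Z/\epsilon\rceil+1$ slots. The queues are then empty, and they stay below those of the copied policy. Thus

$$0\le V_t(b,z)-V_t(b,0)\le\rho(Z/\epsilon+2).$$

By convexity, a coordinate slope within $[0,Z]$ is at most the corresponding slope over $[Z,Z+\epsilon]$. It therefore lies in $[0,\rho(Z/\epsilon+2)/\epsilon]$. This gives $\Lambda$, and we set $B=\Lambda\,\mathrm{diam}(\mathcal Y)$. □

## Appendix B: Proof of Lemma 2

Let $A_t:=\ell_t+\mathbb E_t^Q[V_{t+1}(y_{t+1})]-V_t(y_t)$, and define $A_t'$ likewise. Then $0\le A_t\le1/N$ and $A_t'\ge0$. Subtraction gives

$$\ell_t-\ell_t'+A_t'=A_t+\eta_t+\Delta_t-\mathbb E_t[\Delta_{t+1}]. \tag{14}$$

Since $\Delta_0=\Delta_N=0$, summing yields $D+\sum_t\mathbb E[A_t']\le H$. Both terms on the left are nonnegative, so each is at most $H$.

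Fix the history through slot $t$, which determines $y_{t+1}$ and $y_{t+1}'$. Let $\mathsf p$ and $\mathsf q$ be densities of $P_{t+1}$ and $Q_{t+1}$ with respect to a common measure. Put $f=\Delta_{t+1}-\mathbb E_t[\Delta_{t+1}]$, so that $|f|\le2B$. Then

$$\eta_t=\int f(\mathsf p-\mathsf q)=2\int f\sqrt{\mathsf p}\,(\sqrt{\mathsf p}-\sqrt{\mathsf q})-\int f(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2 .$$

Since $\int(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2\le\mathrm{KL}(P_{t+1}\|Q_{t+1})$, it follows that

$$|\eta_t|\le2\sqrt{\mathrm{Var}_t(\Delta_{t+1})\,\mathrm{KL}(P_{t+1}\|Q_{t+1})}+2B\,\mathrm{KL}(P_{t+1}\|Q_{t+1}).$$

Note that $\eta_{N-1}=0$. Summing over $t\le N-2$ and applying the Cauchy–Schwarz inequality proves (9).

The first two bounds in (10) follow from $W\le\sum_{t<N}\mathbb E[\Delta_t^2]$ and Lemma 1. For the third, $\Delta_0=\Delta_N=0$ gives

$$W=\sum_{t<N}\mathbb E\big[\Delta_t^2-(\mathbb E_t[\Delta_{t+1}])^2\big]\le2B\sum_{t<N}\mathbb E\big|\Delta_t-\mathbb E_t[\Delta_{t+1}]\big| .$$

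Now use (14) and $\sum_t\mathbb E[A_t+A_t'+|\eta_t|]\le1+H+(H-1)=2H$.

Finally, let $V_t^*$ be the functions (7) under $P$, and let $\tau\le N$. Denote any admissible competitor by double primes. By the optimality of $V^*$,

$$\mathbb E\Big[\sum_{t<\tau}\ell_t+V^*_\tau(y_\tau)\Big]\le\mathbb E[V_0^*(y_0)]+D,\qquad \mathbb E\Big[\sum_{t<\tau}\ell''_t+V^*_\tau(y''_\tau)\Big]\ge\mathbb E[V_0^*(y''_0)] .$$

Subtract, and apply Lemma 1 to $V_0^*$ and $V_\tau^*$. □

## Appendix C: Proof of Lemma 3

Let bars denote midpoints of the two policies. The decisions $\bar x_t$ are admissible and produce queues at most $\bar z_t$. By (as3), their cost in slot $t$ is at most

$$\frac{\ell_t+\ell_t'}2-\frac\sigma8\|u_t-u_t'\|^2. \tag{15}$$

We keep $\bar v_t$ and modify the batteries. By (3), each can be treated separately, so the index $i$ is dropped. Put

$$\varphi_t(u):=G^{\rm e}\big(L(\bar v_t;s_t)+u\big)+G^{\rm b}(u)-au ,$$

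and let $\Lambda_0$ bound the absolute slopes of all $\varphi_t$. In a cheap slot, the slope of $\varphi_t$ is at most $-\gamma$ below $2r$. In a dear slot, it is at least $\gamma$ above $-2r$. Define $d_t:=b_t-b_t'$, $\delta_t:=u_t-u_t'=d_{t+1}-d_t$, and

$$\kappa:=\min\Big\{\frac1{4C},\ \frac r{C^2},\ \frac\sigma{16\gamma h},\ \frac{\gamma p\sigma}{64h\Lambda_0^2}\Big\}.$$

*Construction.* The new level is $\hat b_t:=\bar b_t+\kappa\theta_td_t^2$, where $\theta_t\in\{0,1\}$ and $\theta_0=0$. Form the tentative action

$$\check u_t:=\bar u_t+\kappa\theta_t(d_{t+1}^2-d_t^2).$$

The mode switches from $0$ to $1$ if the slot is cheap and $\check u_t\le r$. It switches from $1$ to $0$ if the slot is dear and $\check u_t\ge-r$. Otherwise $\theta_{t+1}=\theta_t$. Let $\chi_t$ indicate a switch. The action taken is

$$\hat u_t=\check u_t+\kappa(\theta_{t+1}-\theta_t)d_{t+1}^2 .$$

It is causal, because $d_{t+1}$ is known in slot $t$.

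*Feasibility.* Since $\kappa d_t^2\le|d_t|/2$, the level $\hat b_t$ lies between $b_t$ and $b_t'$. Since $\kappa|d_{t+1}^2-d_t^2|\le|\delta_t|/2$, the action $\check u_t$ lies between $u_t$ and $u_t'$. A switch changes the action by at most $\kappa C^2\le r$. It either raises it to at most $2r$ or lowers it to at least $-2r$. Hence $\hat u_t\in[\underline u,\overline u]$.

*Cost.* Define

$$\Sigma_d:=\sum_{t\le N}\mathbb E[d_t^2],\qquad\Sigma_\delta:=\sum_{t<N}\mathbb E[\delta_t^2],\qquad\Sigma_\chi:=\sum_{t<N}\mathbb E[\chi_td_{t+1}^2].$$

The slope bounds give

$$\varphi_t(\hat u_t)-\varphi_t(\bar u_t)\le\Lambda_0\kappa|\delta_t|\big(|d_t|+|d_{t+1}|\big)-\gamma\kappa\chi_td_{t+1}^2 .$$

The expected sum of the first term on the right is at most

$$2\Lambda_0\kappa\sqrt{\Sigma_\delta\Sigma_d}\le\frac\sigma{16}\Sigma_\delta+\frac{16\Lambda_0^2\kappa^2}\sigma\Sigma_d .$$

The linear term removed in $\varphi_t$ telescopes to $a\sum_t(\hat u_t-\bar u_t)=a\kappa\theta_Nd_N^2\le|a|r$. Include this battery's share $-\sigma\Sigma_\delta/8$ of (15), and use the choice of $\kappa$. Its contribution, relative to the average cost of the two policies, is then at most

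$$-\gamma\kappa(\Sigma_\chi+h\Sigma_\delta)+\frac{\gamma\kappa p}{4h}\Sigma_d+|a|r. \tag{16}$$

*Frequency of switches.* Fix $t\le N-h$, and suppose that the event in (as4) occurs. Then some slot $k\in\{t,\dots,t+h-1\}$ contains a switch. Otherwise $\theta$ is constant and $\hat u=\check u$ on these slots. If $\theta=0$, the cheap run would raise $\hat b$ by more than $nr>C$. If $\theta=1$, the dear run would lower it by more than $C$. Both are impossible.

For such a $k$, we have $d_t^2\le2d_{k+1}^2+2h\sum_{j=t}^{t+h-1}\delta_j^2$. Since $d_t$ is determined before slot $t$, (as4) yields

$$p\,\mathbb E[d_t^2]\le2\sum_{k=t}^{t+h-1}\mathbb E\big[\chi_kd_{k+1}^2+h\delta_k^2\big].$$

Sum over $t\le N-h$, and bound each of the at most $h$ remaining terms of $\Sigma_d$ by $C^2$. This gives

$$p(\Sigma_d-hC^2)\le2h(\Sigma_\chi+h\Sigma_\delta).$$

Consequently, (16) is at most $-\frac{\gamma\kappa p}{4h}\Sigma_d+(\gamma+|a|)r$. Summing over the batteries proves the lemma. □

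## Appendix D: Proof of Theorem 2

The virtual system (12) satisfies (as1), and it satisfies (as2) with $\epsilon=1$. Lemmas 1 and 2 thus apply in frame $m$, with $\Lambda$ and $B$ polynomial in $m$. The constants in $\mathcal O(\cdot)$ below may depend on the model and on $P$, but not on $m$.

*Step 1: $\mathbb E|\eta_t|=\mathcal O(1/m)$, uniformly over the frame.* There are $2^m-2$ earlier observations.

In the Markov case, each $n_{ss'}-P_{ss'}n_s$ is a martingale with bounded increments. By Chebyshev's inequality, each $n_s$ is at least a constant times $2^m$, except with probability $\mathcal O(2^{-m})$. The largest total-variation error of an empirical row therefore has mean $\mathcal O(2^{-m/2})$. Hence $\mathbb E|\eta_t|=\mathcal O(B2^{-m/2})$.

In the i.i.d. case, $f=\mathbb E_t^Q[V_{t+1}(\cdot)]$ does not depend on the states within the frame, and it is $\Lambda$-Lipschitz. Write (7) as $V_t(y)=\mathcal Tf(y;s_t)$. Consider the class of functions

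$$s\mapsto\mathcal Tf(y;s)-\mathcal Tf(y';s),$$

over all $y,y'$ and all $f$ that can arise from any data. These functions are bounded by $B$, and they are unchanged when a constant is added to $f$. The map $\mathcal T$ is nonexpansive in the sup norm, and $\mathcal Tf$ is $\Lambda$-Lipschitz in $y$.

The dimension of $y$ is fixed. Discretizing $y$, $y'$ and $f-f(0)$ thus gives a sup-norm $(1/m)$-net of the class whose log-cardinality is polynomial in $m$. Hoeffding's inequality and a union bound yield $\mathbb E|\eta_t|\le2/m+\mathrm{poly}(m)2^{-m/2}$.

In both cases, $D\le H$ gives

$$D+2B=\mathcal O(2^m/m). \tag{17}$$

*Step 2: a block rule.* Let $n=m^2$. We construct a causal rule for $n$ slots, with a battery path in $\mathcal B$, such that under the stationary law

$$\sum_{j<n}\mathbb E[\Psi(x_j;s_j)]\le n\Psi^*+1,\qquad\sum_{j<n}\mathbb E[g(v_j;s_j)]\le\mathbf 1. \tag{18}$$

Take a policy within $1/(4n)$ of the infimum (4). Choose one of its first $k$ blocks of length $n$ uniformly and independently. Replace its decisions and battery levels in that block by their conditional expectations given only the block's states.

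By the time-homogeneous Markov property, the $j$th resulting decision depends only on the block's states up to position $j$. By convexity, the per-slot and battery constraints still hold, and the expected cost does not increase. Since $g$ is affine, its expected sum is unchanged.

Now $\sum_{t<kn}g(v_t;s_t)\le z_{kn}$ and $\mathbb E\|z_{kn}\|/k\to0$. The law of the chosen block converges in total variation to the stationary law, and the two have the same null sets for large $k$. Taking $k$ large along a subsequence that attains the limit inferior in (4) proves (18).

*Step 3: a competitor for the frame.* Apply the block rule on consecutive blocks, following its battery actions by projection. By (13), this adds $\mathcal O(1)$ cost per block. Start the virtual queues at zero, and set $o_t=[\tilde z_t+g_t-n^2\mathbf 1]^+$, where $g_t=g(v_t;s_t)$. This policy is admissible, and coordinatewise

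$$\tilde z_{t+1}^2\le(\tilde z_t+g_t)^2-2n^2o_t. \tag{19}$$

Consider a complete block other than the first, and condition on the history before the preceding block. The block's law is then exponentially close in $n$ to the stationary law. Hence (18) holds conditionally, up to an additive $\mathcal O(1)$.

Throughout the block, $\tilde z_t$ is within $\mathcal O(n)$ of its value at the start of the preceding block, which lies in $[0,n^2]$. The block therefore contributes at most $\mathcal O(n^2)$ to $\sum_t\mathbb E[2\tilde z_tg_t+g_t^2]$. The first block and an incomplete last block contribute $\mathcal O(n^3)$.

Summing (19) over the first $\tau\le2^m$ slots gives $\sum_{t<\tau}\mathbb E\|o_t\|_1=\mathcal O(\tau/n+n)$. Including the charge $m\|o_t\|_1$, the competitor's expected cost is at most $\tau\Psi^*+\mathcal O(\tau/m+m^3)$.

*Step 4: conclusion.* By (17) and the last part of Lemma 2, PGLB satisfies

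$$\sum_{t<\tau}\mathbb E\big[\Psi(x_t;s_t)+m\|o_t\|_1\big]\le\tau\Psi^*+\mathcal O(2^m/m),\qquad\forall\tau\le2^m .$$

Since $\Psi$ is bounded, also $\sum_{t<\tau}\mathbb E\|o_t\|_1=\mathcal O(2^m/m)$. Over the frames that meet the first $T$ slots, the terms $2^m/m$ sum to $\mathcal O(T/\log T)$. This proves the cost bound. In absolute time, induction on (2) and (12) gives $z_T\le z_0+\tilde z_T+\sum_{t<T}o_t$, which proves the queue bound. □

## Appendix E: Proof of Theorem 3

Recenter the battery so that $b_t\in[-1,1]$. The term $3u_t$ telescopes and changes the regret by at most $6$. We may therefore work with the cost $\xi_tu_t+u_t^2/2$.

*Part a).* For $|\beta|\le1/2$, let $\xi_t=0$ with probability $3/4$, and $\xi_t=\pm3$ with probabilities $(1\pm\beta)/8$. Condition (as4) holds with $a=3$, $\gamma=r=1$, $n=3$, $h=6$ and $p=16^{-6}$.

Put $f(b)=b^2/4-\beta b$. Minimizing $\xi(b^+-b)+(b^+-b)^2/2+f(b^+)$ over $b^+\in[-1,1]$ gives the following.

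| $\xi$ | Minimizer | Minimum, up to a term free of $b$ |
|---|---|---|
| $0$ | $2(b+\beta)/3$ | $b^2/2-(b+\beta)^2/3$ |
| $3$ | $-1$ | $b^2/2-2b$ |
| $-3$ | $1$ | $b^2/2+2b$ |

The mean of the last column is $f(b)$ plus a constant. By telescoping, the regret of any policy is, up to $\mathcal O(1)$, the expected sum of its excesses over these minima.

When $\xi_t=0$, the excess is $(\hat\beta_t-\beta)^2/3$, where $\hat\beta_t:=\frac32b_{t+1}-b_t$ is evaluated at the action prescribed for $\xi_t=0$. This is an estimator of $\beta$ based on $\xi_0,\dots,\xi_{t-1}$. Hence

$$\mathrm{Reg}_T\ge\frac14\sum_{t<T}\mathbb E(\hat\beta_t-\beta)^2-\mathcal O(1).$$

The van Trees inequality [22] applies to a smooth prior density that vanishes at the endpoints. It bounds the Bayes mean-square error below by the reciprocal of the sum of the mean Fisher information of the data and the Fisher information of the prior. One sample has information $1/(4(1-\beta^2))\le1/3$, and the prior $2\cos^2(\pi\beta)$ has information $4\pi^2$. The prior-averaged regret is thus at least

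$$\frac14\sum_{t<T}\frac1{t/3+4\pi^2}-\mathcal O(1)=\frac34\ln T-\mathcal O(1).$$

*Part b).* Let $\beta=8/k$, and divide time into $n$ blocks of $2k$ slots. In block $j$, set $\xi_t=0$ during the first half and $\xi_t=\zeta_j\in\{\pm1\}$ during the second. The family is indexed by $\nu\in\{\pm1\}^n$. Under $\nu$, the $\zeta_j$ are independent with $\mathbb E[\zeta_j]=\beta\nu_j$. The predictor that treats them as fair signs has redundancy at most $n\beta^2=R$.

Let $b^{(j)}$ be the level at the middle of block $j$. The block costs at least $-1-\zeta_jb^{(j)}$. If $\nu$ is uniform and unknown to the policy, then $\zeta_j$ is a fair sign independent of $b^{(j)}$. The expected total cost is therefore at least $-n$.

A policy that knows $\nu$ can move at constant speed to $\nu_j$ during the first half, and to $-\zeta_j$ during the second. Each move has quadratic cost at most $2/k$. Its expected cost per block is at most $-1-\beta+4/k=-1-4/k$.

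Some $\nu$ therefore gives regret at least $4n/k-6$. Since $T^{1/3}R^{2/3}=16\cdot2^{1/3}\,n/k\le24n/k$, the claim follows. □
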